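# Iterated Multiplicative Bias Correction with a Fixed Kernel for Positive Data: Which Kernels Work, and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the kernels for which the multiplicative bias correction ("MBC") of Jones, Linton and Nielsen can be iterated until the bias disappears, with the smoothing parameter held fixed. Among regular positive kernels on the half-line, two consecutive iterates can be made locally uniformly consistent for every smooth, compactly supported density if and only if the kernel is the Green function of a diffusion. The Gamma kernel and five other standard asymmetric kernels fail this test, whereas a double Pareto kernel and a Bessel kernel pass it.

For every kernel that passes, the iterates stay positive and behave like kernel estimators of infinite order. Suitably stopped, they are asymptotically normal and attain the minimax pointwise and uniform rates inside any compact interval on which the density is positive and $\beta$-Hölder, for every $\beta\ge1$. Outside that interval, only a moment condition is imposed. A data-driven stopping rule attains the uniform rate without knowledge of $\beta$. For $\beta>2$ and densities with a bounded, smooth elasticity and finite logarithmic moments, a trimmed and renormalized double Pareto estimator attains the minimax $L_1$ rate on the whole half-line.

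**Keywords:** Asymmetric kernel; boosting; early stopping; Green function; minimax rate.
**JEL Classification Codes:** C13; C14.
**MSC Codes:** 62G07; 62G20.

## 1 Introduction

The goals of this paper are to identify the kernels under which repeated MBC removes all of the bias of a density estimator, and to find the accuracy of the resulting estimator.

Let $X_1,\dots,X_n$ be independent observations, such as incomes or insurance losses, with density $f$ on $(0,\infty)$. Let $K(x,\cdot)$ be a probability density attached to each design point $x$. Familiar choices are the Gamma and Modified Gamma (Chen, 2000), Inverse Gaussian and Reciprocal Inverse Gaussian (Scaillet, 2004), and Log-Normal and Birnbaum-Saunders kernels (Jin and Kawczak, 2003). Each depends on a smoothing parameter $b$. Define

$$
\tilde f_0\equiv1,\qquad \tilde f_{s+1}(x)=\tilde f_s(x)\left\{\frac1n\sum_{i=1}^n\frac{K(x,X_i)}{\tilde f_s(X_i)}\right\}. \tag{1}
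$$

Then $\tilde f_1$ is the uncorrected estimator, and $\tilde f_2$ is the estimator of Jones, Linton and Nielsen (1995). Every iterate is positive.

Hirukawa and Sakudo (2012, "HS" hereafter) study $\tilde f_2$ for the six kernels above and obtain the rate $n^{-8/9}$ in mean integrated squared error. Their Section 2.3 indicates, without proof, that further iterations bring the rate arbitrarily close to the parametric one. In that scheme the number of iterations is fixed, so it caps the smoothness that can be exploited, and $b$ must be tuned to zero. Igarashi and Kakizawa (2018) re-examine the variance of the corrected estimator, and Ouimet (2026) studies when the uncorrected Gamma estimator is minimax. These analyses also let $b\to0$.

This paper fixes the kernel, including $b$, and lets $s$ grow with $n$. Theorem 1 shows that this succeeds for exactly one class of kernels, the Green functions of one-dimensional diffusions. None of the six kernels belongs to it. Theorem 2 shows that within this class, (1) attains the optimal rate for every smoothness $\beta\ge1$, and gives its limit distribution. Theorem 3 chooses $s$ from the data, and Theorem 4 treats the global error for income-type distributions.

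Theorem 2 is local, although the estimator is not. Each of a polynomially large number of steps averages over the entire sample with weights that do not concentrate. Nevertheless, gaps, jumps or poles of $f$ away from the design point affect neither the rate nor the limiting variance there.

The closest earlier work concerns boosting. Di Marzio and Taylor (2004) connect boosted density estimates with MBC. The idea of fixing the smoother and obtaining every order of smoothness from the iteration count is due to Bühlmann and Yu (2003), for regression splines. Wei, Yang and Wainwright (2017) obtain minimax rates for early-stopped boosting in reproducing kernel Hilbert spaces, and Park, Lee and Ha (2009) treat kernel regression with finitely many steps. For additive correction of kernel regression, positive definiteness of the kernel decides whether the iteration is stable (Di Marzio and Taylor, 2008; Cornillon, Hengartner and Matzner-Løber, 2008). The criterion found here is much more restrictive: the Log-Normal kernel is Gaussian on the logarithmic scale, and it fails.

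Other related constructions are the weighted fixed-bandwidth estimator of Cruz Cortés and Scott (2017), the variable bandwidth estimators of Giné and Sang (2010), and the diffusion estimator of Botev, Grotowski and Kroese (2010). The optimal rates themselves are classical and can be reached with higher-order kernels. To our knowledge, the characterization of kernels is new, as are the rates and limit distribution for (1) with a fixed kernel.

Section 2 gives the main results. Section 3 presents the stopping rule, Section 4 the global result, and Section 5 concludes. The Appendix contains the proofs.

Throughout, $x\wedge y$ and $x\vee y$ are the minimum and maximum. The Hölder space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last of which is Hölder with exponent $\beta+1-\lceil\beta\rceil$. The value of the constant $C$ may change from line to line.

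## 2 Iterated MBC Estimators Using a Fixed Kernel

### 2.1 Definition of Green Kernels

Call $K$ a *Green kernel* if, for some positive functions $\varphi,\psi,m$,

$$
K(x,y)=\varphi(x\wedge y)\,\psi(x\vee y)\,m(y). \tag{2}
$$

Up to the weight $m$, these are the single-pair kernels of Gantmacher and Krein (2002). Put

$$
\sigma=\varphi'\psi-\varphi\psi',\qquad a=\frac1{\sigma m},\qquad \mathcal Dg=\frac1m\left(\frac{g'}{\sigma}\right)'.
$$

Under Assumption 1 below, these objects are well defined and $K$ is a Green function of $1-\mathcal D$ (Lemma 1). Thus $K(x,\cdot)$ can be viewed as the law of a diffusion with generator $\mathcal D$, started at $x$ and observed at an exponential time. The coefficient of $g''$ in $\mathcal Dg$ is $a$.

The first example is the *double Pareto kernel*, a Laplace density on the logarithmic scale:

$$
K_{DP}(x,y)=\frac1{2\sqrt b\,y}\left(\frac{x\wedge y}{x\vee y}\right)^{1/\sqrt b},\qquad a(x)=bx^2 .
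$$

The second is the *Bessel kernel*, built from the modified Bessel functions of order zero:

$$
K_{B}(x,y)=\frac2b\,\mathrm I_0\!\left(2\sqrt{\tfrac{x\wedge y}{b}}\right)\mathrm K_0\!\left(2\sqrt{\tfrac{x\vee y}{b}}\right),\qquad a(x)=bx .
$$

Once the data are sorted, (2) reduces an iteration of (1) at all observations to two cumulative sums. Each step therefore costs $O(n)$ operations.

### 2.2 Asymptotic Properties of Iterated MBC Estimators

#### 2.2.1 Asymptotic Results

The first assumption describes the kernels under comparison. The other two concern $f$ and are used only with Green kernels.

**Assumption 1.** $K$ does not depend on $n$, is positive and continuous on $(0,\infty)^2$, and satisfies $\int_0^\infty K(x,y)\,dy=1$. Moreover:

(i) Off the diagonal, $K$ is infinitely differentiable in $y$ and differentiable in $x$. There is no $x$ at which $\partial_xK(x,y)=0$ for all $y\ne x$.

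(ii) For each $x$, $K(x,y)/K(y,y)\to0$ as $y\to0$ and as $y\to\infty$.

**Assumption 2.** For some $\beta\ge1$, $f$ is positive and belongs to $C^\beta$ on a compact interval $J_0\subset(0,\infty)$. The compact interval $J$ lies in the interior of $J_0$.

**Assumption 3.** All moments of $\kappa(X_1)$ are finite, where

$$
\kappa(x)=\varphi(x)\psi(x)+\frac1{\varphi(x)\psi(x)}+|\log m(x)|+\left|\int_1^xm(y)\,dy\right|.
$$

Assumption 1 says that the kernel moves with the design point and that remote observations have little relative influence. For every $b>0$ it holds for $K_{DP}$, $K_B$ and the six kernels in Table 1 of HS. (In the Reciprocal Inverse Gaussian kernel we write $x$ for $x-b$, so that it is a density for all $x>0$.)

For $K_{DP}$, Assumption 3 asks only that $\log X_1$ have all moments. This allows every power-law tail and every integrable power-law pole at the origin. For $K_B$, it asks in addition that $X_1$ have all moments.

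**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

*(a) For every infinitely differentiable density $f$ with compact support in $(0,\infty)$, there are integers $s_n$, possibly depending on $f$ and on the data, such that $\tilde f_{s_n}$ and $\tilde f_{s_n+1}$ both converge to $f$ in probability, uniformly on compact subsets of $\{f>0\}$.*

*(b) $K$ is a Green kernel.*

**Theorem 2.** *Let $K$ be a Green kernel and let Assumptions 1–3 hold. Let $s=s_n$ be nonrandom, with $n^\eta\le s\le n^{2/3}$ for some $\eta>0$. Then*

$$
\sup_{x\in J}|\tilde f_s(x)-f(x)|=O_p\left\{s^{-\beta/2}+\left(\frac{\sqrt s\,\log n}{n}\right)^{1/2}\right\}. \tag{3}
$$

*For each $x\in J$,*

$$
\tilde f_s(x)-f(x)=\left\{\frac{2-\sqrt2}{\sqrt\pi}\,\frac{f(x)}{\sqrt{a(x)}}\,\frac{\sqrt s}{n}\right\}^{1/2}Z_n+O_p\left(s^{-\beta/2}\right),\qquad Z_n\overset d\to N(0,1). \tag{4}
$$

*The orders of magnitude in (3) and (4) hold uniformly over densities with common bounds on $\|\log f\|_{C^\beta(J_0)}$ and on each moment of $\kappa(X_1)$.*

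#### 2.2.2 Discussions

**Choice of Kernel.** Statement (a) asks for a consistent iterate that is not spoiled by one more correction, and it lets an oracle choose when to stop. A Green kernel has $\partial_x\partial_y\log K=0$ off the diagonal. This identity fails for all six kernels in HS. For example, the mixed derivative is $1/(by)$ for the Gamma kernel and $1/(bxy)$ for the Log-Normal kernel. Hence (a) fails for each of them, whatever the fixed value of $b$. This does not conflict with results in which $b\to0$.

The obstruction is that $K(x,\cdot)$ puts mass where there are no data. The weights $1/\{n\tilde f_s(X_i)\}$ must make up for the missing mass, and consistency allows this only at the edges of the support. Green kernels are exactly those for which the edges suffice. This parallels the familiar fact that a diffusion cannot leave an interval without visiting an endpoint.

**Bias and Variance.** In the coordinate $t=\int a^{-1/2}dx$, the proof identifies an equivalent kernel with Fourier transform

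$$
1-\left(\frac{y^2}{1+y^2}\right)^s .
$$

Its order is $2s$ and its width is $s^{-1/2}$. Iteration therefore raises the order and shortens the bandwidth at the same time.

For $K_B$ and $K_{DP}$, the variance in (4) is proportional to $n^{-1}(b/s)^{-1/2}x^{-r}f(x)$, with $r=1/2$ and $r=1$ respectively. These are the variance profiles of the Gamma and Log-Normal kernels, with $b/s$ as the effective smoothing parameter.

**Optimal Rates.** The choice $s=\lfloor n^{2/(2\beta+1)}\rfloor$ gives a pointwise error of order $n^{-\beta/(2\beta+1)}$. Replacing $n$ by $n/\log n$ in this choice gives a uniform error of order $(\log n/n)^{\beta/(2\beta+1)}$. Both are the minimax rates for $\beta$-Hölder densities (Stone, 1980; Khas'minskii, 1978). The squared pointwise rate is $n^{-8/9}$ at $\beta=4$ and approaches $n^{-1}$ as $\beta\to\infty$, all with the same $b$.

## 3 Choice of the Number of Iterations

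The only quantity left to tune is $s$, and one run of (1) produces all the candidates. We compare them by the method of Lepski (1991). Let $\mathcal S$ be the set of powers of two not exceeding $n^{2/3}$, and put

$$
\lambda_s=\left(\frac{\sqrt s\,\log n}{n}\right)^{1/2},\qquad d_J(g,\bar g)=\sup_{x\in J}a(x)^{1/4}\left|\sqrt{g(x)}-\sqrt{\bar g(x)}\right| .
$$

Define

$$
\hat s=\min\left\{s\in\mathcal S:\ d_J(\tilde f_s,\tilde f_{s'})\le3\lambda_{s'}\ \text{ for all }s'\in\mathcal S,\ s'\ge s\right\}.
$$

The square root stabilizes the variance, so the rule contains no unknown constant.

**Theorem 3.** *Let $K$ be a Green kernel and let Assumptions 1–3 hold. Whatever the value of $\beta\ge1$,*

$$
\sup_{x\in J}|\tilde f_{\hat s}(x)-f(x)|=O_p\left\{(\log n/n)^{\beta/(2\beta+1)}\right\},
$$

*with the same uniformity as in Theorem 2.*

## 4 Application to Income-Type Distributions

The iterates need not integrate to one, and Theorem 2 does not cover regions with very few observations. We therefore trim and renormalize:

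$$
\bar f_s(x)=\tilde f_s(x)\,\mathbf 1\left[\#\{i:x/e\le X_i\le ex\}\ge s^{3/2}\right],\qquad \tilde f_s^R=\bar f_s\Big/\int_0^\infty\bar f_s .
$$

If the integral is zero, let $\tilde f_s^R$ be any fixed density.

**Theorem 4.** *Let $K=K_{DP}$ with any fixed $b>0$, and let $\beta>2$. Suppose that $f>0$ on $(0,\infty)$, that the elasticity $xf'(x)/f(x)$ belongs to $C^{\beta-1}(\mathbb R)$ as a function of $\log x$, and that $\log X_1$ has all moments. Then, for $s=\lfloor n^{2/(2\beta+1)}\rfloor$,*

$$
E\int_0^\infty|\tilde f_s^R(x)-f(x)|\,dx\le Cn^{-\beta/(2\beta+1)},
$$

*where $C$ depends on $f$ only through bounds on that Hölder norm and those moments.*

This rate cannot be improved even on a compact interval (Bretagnolle and Huber, 1979). The assumptions allow a density that is unbounded at the origin and has infinite mean. They cover the Pareto, Burr and mixture designs of HS. They exclude the gamma and log-normal densities, whose elasticities are unbounded, although Theorems 2 and 3 apply to those.

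## 5 Conclusion

Among regular kernels with a fixed smoothing parameter, iterated MBC is consistent in the sense of Theorem 1 precisely for Green kernels. For them, under local smoothness $\beta\ge1$ and a moment condition, the iteration count alone yields positive, rate-optimal and asymptotically normal estimates. The results are asymptotic. They do not address $\beta<1$, pointwise estimation at the origin or at zeros of $f$, or finite sample performance.

## A Appendix

### A.1 Proof of Theorem 1

We first record the classical structure of (2).

**Lemma 1.** *If a Green kernel satisfies Assumption 1, then $\varphi,\psi,m$ are infinitely differentiable, $\varphi'>0>\psi'$, and $(1-\mathcal D)K(\cdot,y)=\delta_y$.*

#### A.1.1 Proof of Lemma 1

By Assumption 1(i), $P(x)=\int_0^x\varphi m$ and $Q(x)=\int_x^\infty\psi m$ are smooth. They satisfy

$$
\psi P+\varphi Q=1,\qquad \psi P'+\varphi Q'=0 .
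$$

Since $PQ'-P'Q<0$, this linear system shows that $\varphi$ and $\psi$, and hence $m$, are smooth. Differentiating the first identity gives $\psi'P+\varphi'Q=0$. Therefore $\varphi'=\sigma P$ and $\psi'=-\sigma Q$.

Assumption 1(i) prevents $\sigma$ from vanishing. Assumption 1(ii) forces $\varphi(y)\to\infty$ as $y\to\infty$, so $\sigma>0$. It follows that $\mathcal D\varphi=\varphi$ and $\mathcal D\psi=\psi$. Finally, $\partial_xK(x,y)$ jumps by $-\sigma(y)m(y)$ at $x=y$, which gives the last assertion. ■

#### A.1.2 Proof of Theorem 1

**Sufficiency.** Compactly supported densities satisfy Assumption 3. Hence (b) implies (a) by Theorem 2, with $s_n=\lceil\sqrt n\rceil$.

**Necessity.** Assume (a). Fix $0<y_1<y_2$, and take a smooth density that is positive exactly on $(y_1,y_2)$. Pass to a subsequence along which both convergences in (a) hold almost surely. Fix a sample path on which they hold and the empirical distribution converges weakly. The measures $W_n=n^{-1}\sum_i\delta_{X_i}/\tilde f_{s_n}(X_i)$ satisfy

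$$
\int K(x,y)\,W_n(dy)=\tilde f_{s_n+1}(x)/\tilde f_{s_n}(x)\to1,\qquad y_1<x<y_2 .
$$

Their masses are bounded, because $K$ is bounded below on $[y_1,y_2]^2$. Any weak limit point equals Lebesgue measure on $(y_1,y_2)$, because $\tilde f_{s_n}\to f$ locally uniformly there. Hence there are $A_1,A_2\ge0$ such that

$$
\int_0^{y_1}K(x,y)\,dy+\int_{y_2}^\infty K(x,y)\,dy=A_1K(x,y_1)+A_2K(x,y_2). \tag{A1}
$$

By continuity, this holds for all $x\in[y_1,y_2]$. In particular, $A_j\le1/K(y_j,y_j)$.

Let $y_2\to\infty$ along a sequence on which $A_1$ converges. The last term in (A1) tends to zero by Assumption 1(ii). Writing $F(x,y)=\int_0^yK(x,\cdot)$, we obtain $F(x,y_1)=A(y_1)K(x,y_1)$ for all $x\ge y_1$.

Thus $\partial_y\log F(x,y)$ does not depend on $x$ when $x\ge y$. Integrating in $y$ shows that $K(x,y)=\psi(x)k_-(y)$ for $y\le x$, with positive factors. Letting $y_1\to0$ instead gives $K(x,y)=\varphi(x)k_+(y)$ for $y\ge x$. The two expressions agree on the diagonal, so $k_-/\varphi=k_+/\psi$. Calling this ratio $m$ yields (2). ■

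### A.2 Proof of Theorem 2

The main step is a deterministic expansion. We show that the correction factors vary slowly with $s$, that the local error becomes small enough to linearize, and that the linearized recursion suppresses slowly varying disturbances that come from a distance.

**Coordinates.** Put $t=\int_1^xa^{-1/2}$. In this section, functions of $x$ are regarded as functions of $t$, and primes denote $t$-derivatives. Then

$$
\mathcal Dg=q^{-1}(qg')'=g''+\gamma g',\qquad q=\sqrt{m/\sigma},\quad \gamma=q'/q .
$$

The variables $T_i=t(X_i)$ have density $p=f\sqrt a$. On $I=t(J_0)$, define

$$
\mu=\frac1n\sum_{T_i\in I}\frac{\delta_{T_i}}{p(T_i)},\qquad \xi=\mu-dt .
$$

Fix a smooth function $\chi$ that is supported in the interior of $I$ and equals one near $t(J)$.

**Linear operators.** Let $R(t)=e^{-|t|}/2$, so that convolution with $R$ inverts $1-\partial^2$. Put

$$
Bg=g-R*g,\qquad R_\tau=B^\tau R,\qquad L_s=\sum_{\tau=0}^{s-1}R_\tau .
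$$

Then $B^sg=g-L_s*g$.

**Size of a measure.** Let $S$ be the final iteration and $\rho=S^{-1/2}$. For a signed measure $\zeta$, let $|\zeta|_\rho$ be the supremum of $|\zeta(I')|/\rho$ over intervals $I'$ of length at most $\rho$. On such an interval, Fubini's theorem gives

$$
\left|\int_{I'}g\,d\zeta\right|\le\rho|\zeta|_\rho\left(\inf_{I'}|g|+\int_{I'}|g'|\right)
$$

for absolutely continuous $g$. Consequently,

$$
\left|\int g\,d\zeta\right|\le|\zeta|_\rho\left(\|g\|_1+\rho\|g'\|_1\right),\qquad |g\zeta|_\rho\le|\zeta|_\rho\left(\|g\|_\infty+\rho^{1/2}\|g'\|_2\right). \tag{A2}
$$

**Proposition 1.** *Let $K$ be a Green kernel, let Assumptions 1 and 2 hold, and let $\|\log(f/\bar p)\|_{C^\beta(J_0)}\le M_0$ for some number $\bar p\in[1/n,1]$. There are $C,c>0$, depending only on $K,J_0,J,\chi,\beta,M_0$, with the following property. If the observations are distinct, $C\le S\le n^{2/3}$, and numbers $\Lambda,\varepsilon$ satisfy*

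$$
\log n+\max_i\kappa(X_i)\le\Lambda\le S^c,\qquad |\xi|_\rho\le\varepsilon\le\Lambda\rho, \tag{A3}
$$

*then, on $t(J)$,*

$$
\left|\log(\tilde f_S/f)-L_S*(\chi\xi)\right|\le C\rho^\beta+S^{-c}\varepsilon .
$$

**Conventions.** Write $U\lesssim V$ for $U\le C\Lambda^CV$. The constant $c$ is chosen last. Thus any quantity that is $\lesssim$ a fixed negative power of $S$ may be taken to be small; $\varepsilon$ is one example.

Fix an even integer $k\ge\beta+2$, and put

$$
s_0=\left\lceil\rho^{-1/\{2k(k+2)\}}\right\rceil,\qquad \theta=s_0^{-1/8},\qquad r=\rho^\beta+\varepsilon .
$$

Choose compact intervals $I\supset I_1\supset I_2\supset\cdots$, each in the interior of its predecessor and all containing the support of $\chi$. Let $\chi_j$ be a smooth cutoff that is supported in the interior of $I_j$, equals one near $I_{j+1}$, and is monotone on either side of $I_{j+1}$. The number of intervals used depends only on $\beta$.

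**The recursion.** Reset $\tilde f_0\equiv\bar p$, which changes no later iterate, and label the data so that $X_1<\dots<X_n$. Let $G(x,y)=\varphi(x\wedge y)\psi(x\vee y)$, and define

$$
w_{s,i}=\frac{m(X_i)}{n\tilde f_s(X_i)},\qquad v_s=\sum_iG(\cdot,X_i)\,w_{s,i},\qquad \ell_s=\log v_s,\qquad u_s=\log\frac f{\tilde f_s}.
$$

Then $v_s=\tilde f_{s+1}/\tilde f_s$. Lemma 1 gives $(1-\mathcal D)v_s=e^{u_s}\mu$ in the interior of $I$. Dividing by $v_s$ yields the exact relations

$$
u_{s+1}=u_s-\ell_s,\qquad -\ell_s''-\gamma\ell_s'=e^{u_{s+1}}\mu-1+(\ell_s')^2 . \tag{A4}
$$

Write $G$ also for the matrix $\{G(X_i,X_j)\}$. Products and quotients of vectors are taken coordinatewise, so $w_{s+1}=w_s/(Gw_s)$. Put

$$
z_s=Gw_s-\mathbf 1,\qquad w^*=G^{-1}\mathbf 1,\qquad \langle y,z\rangle=y^\top G^{-1}z,\qquad \|z\|^2=\langle z,z\rangle .
$$

Let $\Delta$ denote the forward difference in $s$.

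Five lemmata are needed. The first three assume the hypotheses of Proposition 1.

**Lemma 2.** *The matrix $G$ is positive definite, $w^*>0$, and $\sum_iw_{s,i}\le2\Lambda$ for $s\ge1$. Moreover,*

$$
\sum_{s\ge1}\|z_s\|^2\lesssim1,\qquad \|\Delta^jz_s\|\lesssim s^{-(j+1)/2}\quad(0\le j\le k,\ 1\le s\le n-j).
$$

**Lemma 3.** *(i) On $I$, $|\ell_s'|\le C$ for all $s\ge0$, and $|u_s|+|u_s'|+e^{u_s}\lesssim s$ for $1\le s\le s_0$.*

*(ii) On $I_1$, $\sum_{s=1}^S\|\ell_s'\|_2^2\lesssim1$, and $\|\ell_s'\|_2\lesssim s^{-1/2}$ for $1\le s\le S$.*

*(iii) On $I_1$, $|\ell_s|\le1$ for $s_0\le s\le S$, and $\|\Delta^k\ell_s\|_{H^1}\lesssim\rho^k$ for $S/4\le s\le S$, where $\|g\|_{H^1}=\|g\|_2+\|g'\|_2$.*

**Lemma 4.** *On $I_2$, $\|u_s'\|_2\lesssim1$ and $\|u_s\|_\infty\lesssim\theta$ for $s_0\le s\le S$.*

**Lemma 5.** *(i) $\|R_\tau\|_1\le C/(\tau+1)$, $\|R_\tau'\|_1\le C/\sqrt{\tau+1}$ and $\|L_s\|_1\le C$.*

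*(ii) $\|L_s\|_\infty\le C\sqrt s$, $\|L_s'\|_\infty\le Cs$, $\int t^2L_s^2\le C/\sqrt s$, and $\|L_s\|_2^2/\sqrt s\to c_0:=(2-\sqrt2)/\sqrt\pi$.*

*(iii) $\|B^sg\|_\infty\le Cs^{-k/2}\|g\|_{C^k}$ for $s\ge k$.*

*(iv) For all integers $j,l\ge0$, uniformly for $t$ in a compact set not containing zero,*

$$
|R_\tau^{(j)}(t)|\le C_{j,l}(\tau+1)^{-l},\qquad \sum_{\tau\ge0}\tau^lR_\tau(t)=0 .
$$

For a bounded function on a compact interval or on $\mathbb R$, define the norm

$$
\omega(g)=\inf_{g_1\in C^k}\left\{\|g-g_1\|_\infty+\rho^k\|g_1\|_{C^k}\right\}.
$$

Here $\|\cdot\|_\infty$ is the essential supremum. Clearly $\omega(g)\le\|g\|_\infty$. Multiplication by a fixed smooth function increases $\omega$ by at most a constant factor. On $\mathbb R$, convolution with $\bar g$ increases it by at most the factor $\|\bar g\|_1$.

**Lemma 6.** *On a fixed compact interval:*

*(i) $\omega(g)\le C\rho^\beta\|g\|_{C^\beta}$.*

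*(ii) $\omega(g\bar g)\le C\{\|g\|_\infty\omega(\bar g)+\|\bar g\|_\infty\omega(g)\}$. If $\|g\|_\infty\le1$, then $\omega(e^g-1-g)\le C\|g\|_\infty\omega(g)$.*

*(iii) $\omega(e^g-1)\le C(1+\|e^g\|_\infty)(1+\|g\|_\infty)^k\omega(g)$.*

*(iv) If $g'=\bar g+\zeta$ for a bounded function $\bar g$ and a signed measure $\zeta$, then*

$$
\omega(g)\le C\rho^{1/k}\{\omega(\bar g)+|\zeta|_\rho\}+C\rho^{k-1}\|g\|_\infty .
$$

#### A.2.1 Proof of Lemma 2

The update $w\mapsto w/(Gw)$ is a case of the image space reconstruction algorithm, and it also appears in Pipe and Menon (1999). The descent and entropy inequalities below follow the standard analysis of that algorithm (De Pierro, 1987; Eggermont, 1990).

**The matrix.** The ratio $\varphi/\psi$ is strictly increasing, and $G$ is the covariance matrix of $\psi(X_i)W\{\varphi(X_i)/\psi(X_i)\}$ for a Brownian motion $W$. Hence $G$ is positive definite, and $G^{-1}$ is tridiagonal with off-diagonal entries $-c_i<0$.

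If $X_j<y<X_{j+1}$, then $(\varphi,\psi)(y)$ is a positive combination of its values at $X_j$ and $X_{j+1}$. The vector $\{G(X_i,y)\}_i$ is the same combination of columns $j$ and $j+1$ of $G$. For $y$ outside $[X_1,X_n]$, it is a positive multiple of the first or last column. Integrating against $m(y)\,dy$ shows that $w^*>0$. Since $w^*$ is the vector of row sums of $G^{-1}$,

$$
\|z\|^2=\sum_iw_i^*z_i^2+\sum_ic_i(z_{i+1}-z_i)^2 . \tag{A5}
$$

Also $|z_i|\le G_{ii}^{1/2}\|z\|\le\sqrt\Lambda\,\|z\|$. Together with (A5), this gives $\|yz\|\le2\sqrt\Lambda\,\|y\|\|z\|$.

Let $\nu$ be $m(y)\,dy$ on $[X_1,X_n]$, plus atoms $(P/\varphi)(X_1)$ and $(Q/\psi)(X_n)$ at the endpoints. Then $\int G(x,y)\,\nu(dy)=1$ on $[X_1,X_n]$. Because $\psi P\le1$ and $\varphi Q\le1$, the mass $|\nu|$ is at most $2\Lambda$. The quadratic form of $G$ at $\nu-\sum_iw_i^*\delta_{X_i}$ equals $|\nu|-\sum_iw_i^*$ and is nonnegative. Therefore $\sum_iw_i^*\le2\Lambda$.

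**Descent.** For any vector $d$, the inequality $2d_id_j\le d_i^2w_{s,j}/w_{s,i}+d_j^2w_{s,i}/w_{s,j}$ gives

$$
d^\top Gd\le\sum_id_i^2/w_{s+1,i}.
$$

With $d=w_{s+1}$, this yields $\|z_{s+1}\|^2\le\sum_iw_i^*-\sum_iw_{s+1,i}$. Thus both $\|z_s\|^2$ and $\sum_iw_{s,i}$ are at most $2\Lambda$ for $s\ge1$.

With $d=w_s-w_{s+1}=w_{s+1}z_s$, it yields $\|z_s-z_{s+1}\|^2\le\langle z_s-z_{s+1},z_s\rangle$. Equivalently, $\|z_{s+1}\|^2\le\langle z_s,z_{s+1}\rangle$. In particular, $\|z_s\|$ is nonincreasing.

Let $\mathcal E_s=\sum_i\{w_i^*\log(w_i^*/w_{s,i})-w_i^*+w_{s,i}\}\ge0$. Then

$$
\mathcal E_s-\mathcal E_{s+1}=\sum_i\{w_{s+1,i}z_{s,i}-w_i^*\log(1+z_{s,i})\}\ge\langle z_{s+1},z_s\rangle\ge\|z_{s+1}\|^2 .
$$

Since $w_i^*\le1/G_{ii}$ and $G_{ij}\le G_{ii}$, we have $w_i^*/w_{1,i}\le\sum_jm(X_j)/m(X_i)\le e^{3\Lambda}$. Hence $\mathcal E_1\le6\Lambda^2$, and $\sum_{s\ge1}\|z_s\|^2\lesssim1$. Monotonicity then gives $\|z_s\|\lesssim s^{-1/2}$.

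**Differences.** Write

$$
z_{s+1}-z_s=-G(w_{s+1}z_s)=-Az_s-M(z_{s+1},z_s),
$$

where $Az=G(w^*z)$ and $M(y,z)=G\{(G^{-1}y)z\}$. By (A5), $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $[0,1]$. Therefore $\|A(1-A)^\tau\|\le1/(\tau+1)$. The identity $\langle M(y,z),\bar z\rangle=\langle y,z\bar z\rangle$ gives $\|M(y,z)\|\lesssim\|y\|\|z\|$.

Suppose that the claimed bounds hold up to order $j$, and let $y_s=\Delta^jz_s$. The discrete Leibniz rule gives $y_{s+1}=(1-A)y_s+e_s$ with $\|e_s\|\lesssim s^{-(j+2)/2}$. With $l=\lfloor s/2\rfloor$,

$$
\Delta y_s=e_s-A(1-A)^ly_{s-l}-\sum_{\tau<l}A(1-A)^\tau e_{s-1-\tau}.
$$

Since $\log s\le\Lambda$, the right side has norm $\lesssim s^{-(j+2)/2}$. This completes the induction. ■

#### A.2.2 Proof of Lemma 3

(i) The logarithmic derivative of each $G(\cdot,X_i)$ is $\varphi'/\varphi$ or $\psi'/\psi$. Both are bounded on $I$, and the bound passes to positive combinations. Hence $|\ell_s'|\le C$ and $|u_s'|\le C(s+1)$.

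Next, $v_s\le C\sum_iw_{s,i}\le Ce^{2\Lambda}$ for all $s\ge0$, so $-u_s\lesssim s$. For the upper bound, note that $\int e^{u_s}d\mu\le C\sum_iw_{s,i}\le C\Lambda$ when $s\ge1$. Every subinterval of $I$ of length $h\ge\rho$ has $\mu$-measure at least $(1-2\varepsilon)h\ge h/2$. Taking $h=|I|/s$ and using the Lipschitz bound on $u_s$ gives $e^{u_s}\lesssim s$.

(ii) Let $v^*=\sum_iG(\cdot,X_i)w_i^*$. It equals one at the observations, solves $\mathcal Dv^*=v^*$ between them, and has a bounded logarithmic derivative on $I$. Every subinterval of length $\rho$ contains an observation. Thus $(v^*)''$ is bounded between observations, and Rolle's theorem gives $|v^*-1|+|(v^*)'|\le C\rho$ on $I_1$.

For a vector $z$, let $g=\sum_iG(\cdot,X_i)(G^{-1}z)_i$. Multiply $qg-(qg')'=\sum_i(G^{-1}z)_i\delta_{T_i}$ by $g$, and integrate over an interval whose interior contains $I$ and all the data. The boundary term $[qgg']$ is nonpositive, because $g$ is a multiple of $\varphi$ on the left and of $\psi$ on the right. Hence $\int_Iq\{g^2+(g')^2\}\le\|z\|^2$. It follows that, on $I_1$,

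$$
\|v_s-1\|_{H^1}\le C(\|z_s\|+\rho),\qquad \|\Delta^jv_s\|_{H^1}\le C\|\Delta^jz_s\|\quad(j\ge1). \tag{A6}
$$

If $\|z_s\|+\rho$ is below a small constant, then $v_s\ge1/2$ on $I_1$, and so $\|\ell_s'\|_2\le C(\|z_s\|+\rho)$. Otherwise the same bound follows from (i). Lemma 2 and $S\rho^2=1$ now give (ii).

(iii) The first bound follows from (A6) and Lemma 2. They also give $\|\Delta^j(v_s-1)\|_{H^1}\lesssim\rho^{j+1}$ for $j\le k$ and $S/4\le s\le S+k$. Since $H^1(I_1)$ is an algebra, the Leibniz rule yields

$$
\|\Delta^k\{(v_s-1)^l\}\|_{H^1}\le\rho^k(C\Lambda^C\rho)^l\qquad(l\ge1).
$$

Summing the power series of $\log v_s$ finishes the proof. ■

#### A.2.3 Proof of Lemma 4

Write $u=u_{s+1}$, where $1\le s<S$. Let $I'\subset I_2$ be an interval of length $h\ge\rho$, and let $g$ be a fixed smooth probability density rescaled to have support in $I'$. Testing (A4) against $g$ and using (A2), we obtain

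$$
\left|\int ge^u\,d\mu-1\right|\le Ch^{-3/2}\|\ell_s'\|_2,\qquad \left|\int g\,d\mu-1\right|\le C\varepsilon .
$$

The ratio of these two integrals is a value of $e^u$ on $I'$. Therefore

$$
\min_{I'}|u|\le C\left(h^{-3/2}\|\ell_s'\|_2+\varepsilon\right) \tag{A7}
$$

whenever the right side is small. By Lemma 3(ii), there is $s_1\lesssim1$ such that $\min_{I_2}|u|\le1$ for $s\ge s_1$. Note that $s_1<s_0$. Put $H_s=\int q\chi_1^4(u_s')^2$. The monotonicity of $\chi_1$ then gives

$$
\|\chi_1^2u\|_\infty\le1+CH_{s+1}^{1/2}\qquad(s\ge s_1). \tag{A8}
$$

Let $\Theta(u)=u^2/(1+|u|)$. This function is Lipschitz, and it satisfies $\Theta(u)\le u(e^u-1)$ and $|u|\le\Theta(u)+\Theta(u)^{1/2}$. Test (A4) against $q\chi_1^4u$, and use

$$
u(e^u\mu-1)=u(e^u-1)\mu+u\xi,\qquad 2\ell_s'u'\le(u_s')^2-(u')^2 .
$$

The result is

$$
\frac{H_{s+1}-H_s}2+\int q\chi_1^4\Theta(u)\le C\int\chi_1^3|u\ell_s'|+C\int\chi_1^4|u|(\ell_s')^2+\left|\int q\chi_1^4\{\Theta(u)+u\}\,d\xi\right|.
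$$

By Young's inequality, the first term on the right is at most

$$
\tfrac12\int q\chi_1^4\Theta(u)+C\int\chi_1^2(1+|u|)(\ell_s')^2 .
$$

By (A2), the last term is at most

$$
C\varepsilon\int\chi_1^4|u|+C\rho\varepsilon\int\left(\chi_1^4|u'|+\chi_1^3|u|\right).
$$

Since $\varepsilon$ is small, $C\varepsilon\int\chi_1^4|u|\le\frac12\int q\chi_1^4\Theta(u)+C\varepsilon^2$. Combining these bounds with (A8) gives

$$
H_{s+1}-H_s\le C\left(1+H_{s+1}^{1/2}\right)\left(\|\ell_s'\|_2^2+\rho\varepsilon+\varepsilon^2\right).
$$

The sum of the last factor over $s<S$ is $\lesssim1$, by Lemma 3(ii) and $\varepsilon\le\Lambda\rho$. Also $H_{s_1}\lesssim1$ by Lemma 3(i). Thus $H=\max_{s_1\le s\le S}H_s$ satisfies $H\lesssim1+H^{1/2}$, and so $H\lesssim1$. This proves the first assertion.

Finally, apply (A7) with $h=s^{-1/4}$, for $s\ge s_0-1$. On every $I'$ of this length, both $\min|u|$ and the oscillation bound $h^{1/2}\|u'\|_2$ are $\lesssim s^{-1/8}$. This proves the second assertion. ■

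#### A.2.4 Proof of Lemma 5

Let $\hat B(y)=y^2/(1+y^2)$. The Fourier transforms of $R_\tau$ and $L_s$ are $\hat B^\tau/(1+y^2)$ and $1-\hat B^s$. Since $\hat B\le\exp\{-1/(1+y^2)\}$,

$$
\int(1+y^2)^{-j}\hat B(y)^\tau\,dy\le C_j(\tau+1)^{1/2-j}\qquad(j\ge1).
$$

Together with $1-\hat B^s\le\min(1,s/y^2)$, this gives the following bounds, up to constants.

| $g$ | $\lVert\hat g\rVert_2^2$ | $\lVert\hat g'\rVert_2^2$ |
|---|---|---|
| $R_\tau$ | $(\tau+1)^{-3/2}$ | $(\tau+1)^{-5/2}$ |
| $R_\tau'$ | $(\tau+1)^{-1/2}$ | $(\tau+1)^{-3/2}$ |
| $L_s$ | $s^{1/2}$ | $s^{-1/2}$ |

(i) Apply Carlson's inequality $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$.

(ii) The first bound follows from Fourier inversion, the second from $R_\tau'=B^\tau R'$ and (i), and the third from the table. By dominated convergence,

$$
\frac{\|L_s\|_2^2}{\sqrt s}\to\frac1{2\pi}\int_{\mathbb R}\left(1-e^{-1/y^2}\right)^2dy=c_0 ,
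$$

where we used $\int_{\mathbb R}(1-e^{-\alpha/y^2})\,dy=2\sqrt{\pi\alpha}$.

(iii) Since $Bg=-R*g''$, we have $B^sg=\pm R_{\tau_1}*\cdots*R_{\tau_{k/2}}*g^{(k)}$ whenever $\sum_j(\tau_j+1)=s$. Take the $\tau_j$ nearly equal and use (i).

(iv) Summing the Fourier transforms gives, for complex $|\alpha|<1$,

$$
\sum_{\tau\ge0}\alpha^\tau R_\tau(t)=\frac1{2\sqrt{1-\alpha}}\exp\left(-\frac{|t|}{\sqrt{1-\alpha}}\right).
$$

On the unit disc, $\operatorname{Re}(1-\alpha)^{-1/2}\ge|2(1-\alpha)|^{-1/2}$. For $t\ne0$, the right side and its $t$-derivatives therefore extend smoothly to the closed disc, and they vanish to infinite order at $\alpha=1$. These statements are uniform on compact sets of $t\neq0$. Smoothness on the circle gives the rapid decay of the coefficients. Differentiation at $\alpha=1$ gives the vanishing moments. ■

#### A.2.5 Proof of Lemma 6

We use the Landau–Kolmogorov inequalities in the forms

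$$
\|g\|_{C^j}\le C\|g\|_\infty^{1-j/k}\|g\|_{C^k}^{j/k},\qquad \|g\|_{C^k}\le C\left(h\|g^{(k+1)}\|_\infty+h^{-k}\|g\|_\infty\right),
$$

for $j\le k$ and $0<h\le1$.

(i) Extend $g$ to $\mathbb R$ and smooth it at scale $\rho$ with a smooth, compactly supported kernel of order $k$. The error is at most $C\rho^\beta\|g\|_{C^\beta}$, and the $C^k$ norm is at most $C\rho^{\beta-k}\|g\|_{C^\beta}$.

(ii) Choose $g_1$ and $\bar g_1$ that attain the infima within a factor of two. Then $\|g_1\|_\infty\le3\|g\|_\infty$, and similarly for $\bar g_1$. Approximate $g\bar g$ by $g_1\bar g_1$. The Leibniz rule and interpolation give

$$
\|g_1\bar g_1\|_{C^k}\le C\left(\|g_1\|_\infty\|\bar g_1\|_{C^k}+\|\bar g_1\|_\infty\|g_1\|_{C^k}\right).
$$

This proves the product bound. The second bound follows from it by the exponential series.

(iii) The claim is trivial if $\omega(g)\ge1$. Otherwise $\|g-g_1\|_\infty\le2$, so $|e^g-e^{g_1}|\le Ce^g|g-g_1|$. The chain rule and interpolation give

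$$
\|e^{g_1}-1\|_{C^k}\le C(1+\|e^g\|_\infty)(1+\|g\|_\infty)^k\|g_1\|_{C^k}.
$$

(iv) Extend $\zeta+(\bar g-\bar g_1)\,dt$ by zero, and let $\Xi$ be its distribution function. Put $U=2\omega(\bar g)+|\zeta|_\rho$. The increments of $\Xi$ over distances up to $\rho$ are at most $\rho U$. Its mollification $\Xi_\rho$ at scale $\rho$ therefore satisfies

$$
\|\Xi-\Xi_\rho\|_\infty\le\rho U,\qquad \|\Xi_\rho^{(k+1)}\|_\infty\le C\rho^{-k}U .
$$

Take $g_1=g-\Xi+\Xi_\rho$, so that $g_1'=\bar g_1+\Xi_\rho'$. Then $\|g-g_1\|_\infty\le\rho U$ and $\|g_1^{(k+1)}\|_\infty\le C\rho^{-k}U$. Apply the second interpolation inequality with $h=\rho^{1/k}$. ■

#### A.2.6 Proof of Proposition 1

By (A4),

$$
\ell_s''=-(e^{u_{s+1}}-1)-(\ell_s')^2-\gamma\ell_s'-e^{u_{s+1}}\xi .
$$

Apply Lemma 6(iv) to $\ell_s'$ on any $I_j$ with $j\ge2$. Since $|\ell_s'|\le C$, the two middle terms contribute at most $C\rho^{1/k}\omega(\ell_s')$, which can be absorbed on the left. Hence

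$$
\omega(\ell_s')\le C\rho^{1/k}\left\{\omega(e^{u_{s+1}}-1)+|e^{u_{s+1}}\xi|_\rho+\rho^\beta\right\}. \tag{A9}
$$

**Early iterations.** For $s<s_0$, combine (A9) with (A2) and Lemmata 3(i) and 6(iii). This gives

$$
\omega(\ell_s')\lesssim\rho^{1/k}s_0^{k+1}\{\omega(u_{s+1})+r\}.
$$

Since $|\ell_s|\le|u_s|+|u_{s+1}|\lesssim s_0$, Lemma 6(iv) gives the same bound for $\omega(\ell_s)$.

Let $Y=\max_{s\le s_0}\omega(u_s-u_0)$. We have $\omega(u_0)\le C\rho^\beta$ and $s_0^{k+2}\rho^{1/k}\le C\theta$. Summing over $s$ yields $Y\lesssim\theta(Y+r)$, and so $Y\lesssim\theta r$. Therefore

$$
\omega(u_{s_0})\le C\rho^\beta+C\Lambda^C\theta r . \tag{A10}
$$

**Linearization.** For $s_0\le s<S$, rewrite (A4) as $\ell_s-\ell_s''=u_s+\xi+N_s+\zeta_s$, where

$$
N_s=e^{u_{s+1}}-1-u_{s+1}+(\ell_s')^2+\gamma\ell_s',\qquad \zeta_s=(e^{u_{s+1}}-1)\xi .
$$

Let $\Omega_j$ be the maximum, over $s_0\le s\le S$, of $\omega(u_s)$ computed on $I_j$. Lemmata 4 and 6, (A2) and (A9) show that, on $I_j$ with $j\ge2$,

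$$
\omega(N_s)\lesssim\theta(\Omega_j+r),\qquad |\zeta_s|_\rho\lesssim\theta\varepsilon . \tag{A11}
$$

For a cutoff $g\in\{\chi,\chi_2,\chi_3,\dots\}$, put $F_s=2g'\ell_s'+g''\ell_s$. By Lemma 3, $|F_s|\le C$. Applying $R*$ to $(1-\partial^2)(g\ell_s)$ gives

$$
gu_{s+1}=B(gu_s)-R*\{g(\xi+N_s+\zeta_s)-F_s\}.
$$

Iterating this relation, we obtain

$$
gu_s=B^{s-s_0}(gu_{s_0})-\sum_{\tau<s-s_0}R_\tau*\left\{g(\xi+N_{s-1-\tau}+\zeta_{s-1-\tau})-F_{s-1-\tau}\right\}. \tag{A12}
$$

By (A2) and Lemma 5(i), every signed measure $\zeta$ satisfies

$$
\|R_\tau*\zeta\|_\infty\le C|\zeta|_\rho/(\tau+1)\qquad(\tau<S). \tag{A13}
$$

**Improvement on nested intervals.** Take $g=\chi_j$, and compute $\omega$ of each term of (A12) on $I_{j+1}$.

- The first term is $\lesssim r$, by (A10) and Lemma 5(i).
- The terms in $\xi$ and $\zeta$ total $\lesssim\varepsilon$, by (A13).
- The terms in $N$ total $\lesssim\theta(\Omega_j+r)$, by (A11) and Lemma 5(i).
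- The functions $F_s$ are supported at a positive distance from $I_{j+1}$. By Lemma 5(iv), their total contribution has bounded $C^k$ norm there, so its $\omega$ is at most $C\rho^k$.

Thus $\Omega_{j+1}\lesssim r+\theta\Omega_j$. Lemma 4 gives $\Omega_2\le1$, and $\theta^l\le\rho^\beta$ for $l=\lceil16k(k+2)\beta\rceil$. Hence $\Omega_{l+2}\lesssim r$.

**The final iterate.** Now take $g=\chi$ and $s=S$ in (A12), and bound each term uniformly on $t(J)$.

By Lemma 5(i) and (iii), the first term is at most $C\omega(u_{s_0})$, which is bounded in (A10). By (A11) on $I_{l+2}$, the terms in $N$ and $\zeta$ total $\lesssim\theta r$. The terms in $\xi$ sum to $-L_{S-s_0}*(\chi\xi)$. By (A13), this differs from $-L_S*(\chi\xi)$ by at most $Cs_0\varepsilon/S\le C\theta r$.

It remains to bound the terms in $F$, which carry the influence of distant data. Put $\Phi_\tau=F_{S-1-\tau}$ for $\tau<S-s_0$, and $\Phi_\tau=0$ otherwise. Let $\Pi_\tau$ be the polynomial in $\tau$ of degree less than $k$ that agrees with $\Phi_\tau$ at $\tau=0,\dots,k-1$.

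For $\tau\le S/2$, Newton's interpolation formula and Lemma 3(iii) give $\|\Phi_\tau-\Pi_\tau\|_1\lesssim\tau^k\rho^k$. For $\tau>S/2$, this norm is at most $C\tau^k\le C\tau^{2k}\rho^k$. All these functions are supported at a positive distance from $t(J)$. By Lemma 5(iv), $\sum_\tau R_\tau*\Pi_\tau=0$ on $t(J)$. The decay bound in the same lemma then gives

$$
\left|\sum_\tau R_\tau*\Phi_\tau\right|=\left|\sum_\tau R_\tau*(\Phi_\tau-\Pi_\tau)\right|\lesssim\rho^k\le\theta r .
$$

Altogether, $|u_S+L_S*(\chi\xi)|\le C\rho^\beta+C\Lambda^C\theta r$ on $t(J)$. For sufficiently small $c$ and large $S$, we have $C\Lambda^C\theta\le S^{-c}$. ■

#### A.2.7 Proof of Theorem 2

Apply Proposition 1 with $S=s$, $\bar p=1$, $\Lambda=n^{c\eta}$ and $\varepsilon=(n\rho)^{-1/2}\log n$. The restriction $s\le n^{2/3}$ gives $\varepsilon\le\rho\log n\le\Lambda\rho$. By Assumption 3 and Markov's inequality, the first condition in (A3) fails with probability $O(n^{-1})$.

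For an interval $I'\subset I$ of length at most $2\rho$, Bernstein's inequality gives

$$
\Pr\{|\xi(I')|>\rho\varepsilon/2\}\le2\exp(-C^{-1}\log^2n).
$$

Take a union bound over intervals with endpoints on a grid of mesh $1/n$, and sandwich every other interval between two of these. It follows that (A3) holds with probability $1-O(n^{-1})$, simultaneously for all $s\in[n^\eta,n^{2/3}]$. On that event, uniformly on $t(J)$,

$$
\log(\tilde f_s/f)=V_s+O(s^{-\beta/2})+o\{(\sqrt s/n)^{1/2}\},\qquad V_s=L_s*(\chi\xi). \tag{A14}
$$

Now $V_s(t)$ is the centered average of the independent variables $L_s(t-T_i)\chi(T_i)/p(T_i)$. By Lemma 5, these are bounded by $C\sqrt s$. Their variance is $\{c_0+o(1)\}\sqrt s/p(t)$ uniformly on $t(J)$, because $L_s^2/\|L_s\|_2^2$ concentrates at zero. Since $\sqrt s/n\to0$, Lindeberg's condition holds. Exponentiating (A14) and using $p=f\sqrt a$ proves (4).

Since $c_0<1/3$, Bernstein's inequality also gives $\Pr\{\sqrt{p(t)}\,|V_s(t)|>2\lambda_s\}\le2n^{-6}$ for large $n$. The function $V_s$ is Lipschitz with constant $Cs$. A grid of mesh $n^{-2}$ therefore shows that, with probability $1-O(n^{-1})$,

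$$
\sup_{t(J)}\sqrt p\,|V_s|\le\{2+o(1)\}\lambda_s\qquad\text{for all }s\in[n^\eta,n^{2/3}]. \tag{A15}
$$

This proves (3). All constants depend on $f$ only through the stated bounds. ■

### A.3 Proof of Theorem 3

Take $\eta=1/(2\beta+1)$. Since $a^{1/4}\sqrt f=\sqrt p$, (A14) and (A15) show that, with probability tending to one,

$$
d_J(\tilde f_s,f)\le\{1+o(1)\}\lambda_s+C_1s^{-\beta/2}\qquad\text{for all }s\in[n^\eta,n^{2/3}].
$$

Let $s_*$ be the smallest power of two for which $C_1s^{-\beta/2}\le\lambda_s/4$. It is of order $(n/\log n)^{2/(2\beta+1)}$, so it lies in the above range for large $n$.

Every $s\in\mathcal S$ with $s\ge s_*$ then satisfies $d_J(\tilde f_s,f)\le3\lambda_s/2$. Hence $\hat s\le s_*$, and

$$
d_J(\tilde f_{\hat s},f)\le d_J(\tilde f_{\hat s},\tilde f_{s_*})+d_J(\tilde f_{s_*},f)\le\tfrac92\lambda_{s_*}.
$$

The result follows because $f$ and $1/a$ are bounded on $J$, and $\lambda_{s_*}$ has the stated order. ■

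### A.4 Proof of Theorem 4

Let $\rho=s^{-1/2}$, so that $(n\rho)^{-1/2}$ is of order $\rho^\beta$. Divide $(0,\infty)$ into cells $[e^j,e^{j+1}]$ with probabilities $p_j$. Because the elasticity is bounded, the density of $\log X_1$ is within constant factors of $p_j$ on $[j-1,j+2]$. The moment condition makes $p_j$ decay faster than every power of $|j|$. In particular, $\sum_jp_j^\alpha<\infty$ for every $\alpha>0$.

Call a cell *dense* if $np_j\ge c_1s^{3/2}$, where $c_1$ is a small constant. Fix a small $\delta>0$. For large $n$, dense cells have $|j|\le n^\delta$. By the Markov and Chernoff inequalities, the following statements hold with probability $1-O(n^{-1})$:

- $\max_i|\log X_i|\le n^\delta$.
- $\bar f_s=0$ outside the dense cells.
- $\bar f_s=\tilde f_s$ on every cell with $np_j\ge2s^{3/2}$.

For $K_{DP}$, rescaling the data transforms each $\tilde f_s$ with $s\ge1$ as a density. Rescale a dense cell to $J=[1,e]$, and take $J_0=[e^{-1},e^2]$ and $\bar p=p_j$. The bound $M_0$ in Proposition 1 is then the same for every dense cell.

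Take $\Lambda=Cn^\delta$, which is at most $s^c$ if $\delta$ is small, and

$$
\varepsilon_j=(np_j\rho)^{-1/2}\log n\le C\rho\log n .
$$

The Bernstein argument of Section A.2.7, with $np_j$ in place of $n$, shows that (A3) holds on all dense cells with probability $1-O(n^{-1})$.

Let $\mathcal A$ be the intersection of these events. On $\mathcal A$, (A13) gives $|V_s|\le C\varepsilon_j\log n=o(1)$. Proposition 1 therefore yields, on each dense cell,

$$
|\tilde f_s-f|\le Cf\left\{|V_s|+\rho^\beta+(np_j\rho)^{-1/2}\right\}.
$$

Lemma 5(ii) gives $E|V_s|\le C(np_j\rho)^{-1/2}$. Consequently,

$$
E\left[\mathbf 1_{\mathcal A}\int|\bar f_s-f|\right]\le C\rho^\beta+\frac C{\sqrt{n\rho}}\sum_j\sqrt{p_j}+\sum_jp_j\,\mathbf 1\{np_j<2s^{3/2}\}.
$$

The ratio $s^{3/2}/n$ is of order $\rho^{2\beta-2}$. Hence the last sum is at most $C\rho^{(2\beta-2)(1-\alpha)}\sum_jp_j^\alpha$. Since $\beta>2$, this is $O(\rho^\beta)$ for small $\alpha$.

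Renormalization at most doubles the $L_1$ error, and off $\mathcal A$ the error of $\tilde f_s^R$ is at most two. The risk is therefore $O(\rho^\beta+n^{-1})$. ■
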